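# Almost Anything Goes: Partial Information Lotteries in School Choice with Single Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A school district can tell each student which of several consecutive blocks contains their lottery number. For preference lists of length one and schools with one seat, Naghizadeh and Wang showed that one such policy, the hidden lottery and the revealed lottery can be ranked in all six ways. We study how far this non-monotonicity extends in the same model.

First, with $n\ge 6$ students, any two strict orderings of all $2^{n-1}$ policies occur in a single economy, one for the match rate and one for social welfare. Second, when valuations and priors may be arbitrarily small, the gaps can be linear. For $n=2^d$, the expected numbers of matches when $1,\dots,d$ leading bits are disclosed can approximate any sequence in $[1,n/3]$.

Third, one guarantee survives. Splitting the last block, with play in the earlier blocks held fixed, turns a match rate $x$ into at least $x^2/700$. The exponent is optimal, and the worst-case loss relative to the hidden lottery is a factor $\Theta(\sqrt n)$, even under homogeneous preference rankings. For finitely many policies with cutoffs at fixed quantiles, this guarantee is the only restriction on which match rates vanish in a large market.

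Finally, with valuations and priors given in binary, the best attainable match rate is NP-hard to approximate within $n^{1-\epsilon}$.

## 1 Introduction

Many school districts break ties by lottery and must decide what students learn about the draw before they apply. The options go beyond secrecy and full disclosure, since a district could announce halves, deciles, or a few leading digits. In New York City, students see a long hexadecimal number and are often advised to read only its first two digits [10].

Naghizadeh and Wang [10] model these options as partitions of the lottery numbers into consecutive blocks. Their Propositions 1–3 use examples with at most four students to show that a partial information lottery can fall above, between or below the hidden and revealed lotteries. They suggest that a policy maker could compare a range of such policies and choose among them.

These examples leave room for a good deal of structure. The outcome might be unimodal in the number of digits, or monotone up to a constant factor, or at least easy to optimize. We show that for the match rate it is none of these, and we identify a weaker structure that does hold. All results concern the model of [10], with $n$ students, $n$ schools of one seat each, and lists of length one.

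- For $n\ge6$, every strict ordering of all $2^{n-1}$ policies is possible. The orderings by match rate and by social welfare can be prescribed independently in one economy with heterogeneous rankings (Theorem 1).
- The expected number of matches can approximate an arbitrary function of the opening blocks of the policy, within a range proportional to the number of students after those blocks (Theorem 2). In particular, disclosing one bit can beat both the hidden and the revealed lottery by a factor $\Omega(n)$, the largest possible order (Corollary 1).
- Splitting the last block, with earlier play held fixed, can at worst square the match rate, up to a constant. This is tight. A single cutoff can lose a factor $\Theta(\sqrt n)$ against the hidden lottery under homogeneous rankings (Theorem 3), whereas the corresponding example in [10] loses about 2%.
- For a finite menu of policies with cutoffs at fixed quantiles, we characterize exactly which subsets can keep a positive match rate while the others tend to zero (Corollary 2).
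- Approximating the match rate of the best policy within $n^{1-\epsilon}$ is NP-hard when the input is given in binary (Theorem 4).

The linear gaps come from one mechanism. The chance that a popular school is still vacant is governed by the few students who do *not* apply to it. Their choices depend on the block sizes, so this chance records the policy. Later students respond to it in large numbers.

These are worst-case results. Theorems 2 and 4 use extremely small valuations and priors, and we show that some extreme valuations are necessary for a linear gain over the revealed lottery. The $\sqrt n$ loss needs only two student types and polynomially bounded valuation ratios.

## 2 Related work

**Lottery disclosure.** The closest work is Naghizadeh and Wang [10]. We use their model and their result that equilibrium flows are unique. Our Lemma 2 is their comparison of hidden and revealed flows [10, Lemma 4], applied to general blocks with the same proof. Their worst-case ratios concern only the hidden and revealed lotteries. Huang and Zhang [9] showed that revealing the lottery raises the match rate when students share a ranking. Artemov and Pan [1] find that coarse disclosure of priorities can raise welfare through a different channel, namely costly learning about one's own preferences.

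**Universality results.** More information cannot hurt a single decision maker [3], but this fails in games. Theorems 1 and 2 are in the spirit of results showing that a model permits nearly any aggregate behavior, such as those for excess demand [5] and positional voting [11]. We do not use their constructions.

**Complexity of information design.** Hardness of signaling is known for zero-sum games [2, 6] and routing games [2]. There the designer sends a public signal about payoffs, whereas here the designer only chooses cutoffs. Our reduction uses the standard encoding of Hamiltonian path [7] by distances 1 and 2. The quantity it bounds is the minimum latency objective [4].

## 3 Problem formulation

There are $n\ge2$ students and $n$ schools with one seat each. Each student independently has type $t$ with probability $p_t>0$, from a finite set of types. Type $t$ values school $j$ at $v_{tj}>0$, where $\sum_jv_{tj}=1$, and values being unmatched at $0$. The priors and valuations form an *economy*. Rankings are *homogeneous* if $v_{t1}\ge\dots\ge v_{tn}$ for every $t$.

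Students receive the lottery numbers $1,\dots,n$ in uniformly random order, and each applies to one school. Deferred acceptance [8] then gives each seat to its applicant with the smallest number.

A *policy* is a sequence $P=(b_1,\dots,b_K)$ of positive integers with sum $n$. It divides the lottery numbers into consecutive blocks of these sizes, with *cutoffs* $b_1+\dots+b_k$ for $k<K$. Students know the economy, the policy, their own type and their own block. The hidden lottery is $\mathrm H=(n)$ and the revealed lottery is $\mathrm R=(1,\dots,1)$.

### 3.1 Equilibrium strategies

A symmetric strategy profile assigns a distribution over schools to each type in each block. The *flow* $q_{kj}$ is the probability that a student in block $k$ applies to school $j$. Let $\beta_{kj}$ be the probability that $j$ is vacant when block $k$ begins, and let $\alpha_{kj}$ be the admission probability at $j$ for a student in that block. Then $\beta_{1j}=1$ and

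$$\beta_{k+1,j}=\beta_{kj}(1-q_{kj})^{b_k},\qquad \alpha_{kj}=\frac{\beta_{kj}}{b_k}\sum_{i=0}^{b_k-1}(1-q_{kj})^i. \tag{1}$$

The profile is an *equilibrium* if each type $t$ in each block $k$ applies only to schools maximizing $v_{tj}\alpha_{kj}$. It is *strict* if all these maximizers are unique.

### 3.2 Matching outcomes

At an equilibrium of policy $P$, the *match number* is $\mathrm{MN}^P=\sum_j(1-\beta_{K+1,j})$, which lies in $[1,n]$. The *match rate* is $\mathrm{MR}^P=\mathrm{MN}^P/n$. The *social welfare* $\mathrm{SW}^P$ is the expected sum of the matched students' valuations. Rescaling a type's valuations does not change the equilibria, so we omit the normalization when only matches are counted.

### 3.3 Illustrative example

**Example 1.** Let $n=3$, with the following unnormalized valuations.

| | school 1 | school 2 | school 3 | prior |
|---|---|---|---|---|
| type 1 | 1 | 100 | 1 | 0.01 |
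| type 2 | 20 | 2 | 1 | 0.09 |
| type 3 | 4000 | 1 | 2 | 0.9 |

**Hidden lottery.** Everyone applies to their favorite school, and $\mathrm{MN}\approx1.03$.

**Revealed lottery.** Student 1 applies to their favorite, which leaves school 1 vacant with probability $10^{-2}$. From then on, type 2 applies to school 2. Student 3 therefore finds school 1 vacant with probability $10^{-3}$, and type 3 still applies there. We get $\mathrm{MN}\approx1.20$.

**Policy $(2,1)$.** Both students in the first block apply to their favorite. Student 3 finds school 1 vacant with probability only $10^{-4}$, so type 3 moves to school 3. We get $\mathrm{MN}\approx2.02$.

The rare type 2 changes a vacancy probability tenfold, and this redirects the common type 3.

## 4 Theoretical results

We first consider orderings of policies (Section 4.1) and the size of the gaps (Section 4.2). We then give the guarantee for the last block (Section 4.3) and turn to optimization (Section 4.4).

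### 4.1 Orderings of all policies

**Theorem 1.** *Let $n\ge6$, and let $f,g$ be any real functions on the set of policies. There are economies $\mathcal E_\epsilon$, for all small $\epsilon>0$, in which every policy $P$ has a unique equilibrium and*

$$(\mathrm{MN}^P,\mathrm{SW}^P)=c_\epsilon+\epsilon^{3/2}\big(f(P),g(P)\big)+O(\epsilon^2)\qquad\text{as }\epsilon\to0,$$

*where $c_\epsilon\in\mathbb R^2$ does not depend on $P$. In particular, any two strict orderings of the $2^{n-1}$ policies are the orderings by match rate and by social welfare in some economy.*

Appendix B.1 contains the proof. Only six schools receive applications, although there are exponentially many types. One family of rare types writes the policy into the admission probabilities, with no first-order effect on how policies compare. A still rarer family reads this record and adjusts the outcome of each policy separately.

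### 4.2 Linear gaps in match rate

The differences in Theorem 1 are small. The next result makes them large. A *history* is a sequence $h$ of positive integers whose sum, written $|h|$, is at most $n$.

**Theorem 2.** *Let $\mathcal A$ be a set of histories with $0<|h|<n$, none of which is a prefix of another. For each $h\in\mathcal A$, choose a target*

$$1\le x_h\le1+(n-1)\big(1-e^{-(n-|h|)/n}\big).$$

*For every $\epsilon>0$ there is an economy in which every policy $P$ has a unique equilibrium, and:*

*(a) $|\mathrm{MN}^P-x_h|<\epsilon$ if $P$ begins with $h\in\mathcal A$;*

*(b) $\mathrm{MN}^P<1+\epsilon$ if $P$ begins with no member of $\mathcal A$.*

*There is also an economy with homogeneous rankings in which (a) and (b) hold at every equilibrium of every policy without singleton blocks.*

The proof, in Appendix B.2, extends Example 1. Almost everyone applies to one popular school, and rare types steer its vacancy probability to a different order of magnitude after each history.

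For $n=2^d$, disclosing the first $k$ bits of the lottery number is the policy $D_k$ with $2^k$ equal blocks. Thus $D_0=\mathrm H$ and $D_d=\mathrm R$. Taking $\mathcal A=\{(n/2),(n/4),\dots,(1)\}$ and using $1-e^{-1/2}>1/3$ gives the following.

**Corollary 1.** *Let $n=2^d\ge4$, $x_1,\dots,x_d\in[1,n/3]$ and $\epsilon>0$. In some economy, $\mathrm{MN}^{\mathrm H}<1+\epsilon$ and $|\mathrm{MN}^{D_k}-x_k|<\epsilon$ for all $k\in[d]$.*

For example, successive bits can move the match number back and forth between about $1$ and about $n/3$.

A linear gain over the revealed lottery requires exponentially large valuation ratios. If each type's valuations lie within a factor $V$ of each other, then

$$\mathrm{MN}^{\mathrm R}\ge \frac{n}{4+2\ln(2V)}. \tag{2}$$

This bound is also proved in Appendix B.2.

### 4.3 Splitting the last block

Theorem 2 never produces a large loss when the last block of a policy is split into smaller blocks. The next result limits such losses in every economy.

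**Theorem 3.**

*(a) Let $Q$ be obtained from $P$ by splitting the last block into any number of blocks. For any equilibria of $P$ and $Q$ with the same flows in their common initial blocks,*

$$\mathrm{MR}^Q\ge(\mathrm{MR}^P)^2/700 .$$

*(b) For every integer $m$ with $2\le m<n/2$, there is an economy with two types and homogeneous rankings such that, for $Q=(n-2m,2m)$ and at all equilibria,*

$$\mathrm{MN}^{\mathrm H}\ge 3m/4,\qquad \mathrm{MN}^Q\le2+2m^2/n .$$

*Consequently, the supremum of $\mathrm{MR}^{\mathrm H}/\mathrm{MR}^Q$ over economies, policies and equilibria is $\Theta(\sqrt n)$, with or without homogeneous rankings.*

The condition on flows in (a) is automatic when no common block is a singleton, and it is vacuous for $P=\mathrm H$. In the economy of (b), the revealed lottery with lexicographic tie-breaking matches all $n$ students [10, Lemma 2]. Taking $m=\lceil\sqrt n\rceil$, no disclosure gives $\Omega(\sqrt n)$ matches, one cutoff gives $O(1)$, and full disclosure gives $n$.

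The proof is in Appendix B.3. It reduces to $P=\mathrm H$ and distinguishes two cases. If $Q$ has a cutoff far from both ends, the students before it use up the crowded schools, and those after it must spread out. Otherwise one block contains nearly everyone and behaves much like the hidden lottery.

Theorems 2 and 3 combine into a characterization. A *quantile policy* is a finite set $S\subset(0,1)$, which for large $n$ specifies the cutoffs $\lfloor sn\rfloor$, $s\in S$. Write $S\preceq S'$ if $S\subseteq S'$ and every element of $S'\setminus S$ exceeds every element of $S$.

**Corollary 2.** *Let $\mathcal F$ be a finite set of quantile policies and let $\mathcal G\subseteq\mathcal F$. The following are equivalent.*

*(i) There are economies $\mathcal E_n$, one for each large $n$, with $\liminf_n\mathrm{MR}^S>0$ for $S\in\mathcal G$ and $\mathrm{MR}^S\to0$ for $S\in\mathcal F\setminus\mathcal G$.*

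*(ii) Whenever $S\in\mathcal G$, $S'\in\mathcal F$ and $S\preceq S'$, we have $S'\in\mathcal G$.*

Appendix B.4 gives the short proof. Adding a cutoff after all existing ones thus preserves a nonvanishing match rate. Any other change to a quantile policy, including any other refinement, destroys it in some sequence of economies.

### 4.4 Choosing the best policy

Here an economy is specified by rational priors and valuations written in binary.

**Theorem 4.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish between the following cases:*

*(a) some policy has a unique equilibrium, with match number at least $n^{1-\epsilon}$;*

*(b) every equilibrium of every policy has match number at most $n^\epsilon$.*

*Hence, for every fixed $\epsilon>0$, the best attainable match rate is NP-hard to approximate within $n^{1-\epsilon}$, however equilibria are selected.*

In the reduction, given in Appendix B.5, students turn to ordinary schools only after a few popular schools are exhausted. Exhausting a school requires all common types to agree on it. The block sizes must therefore create an order of the popular schools on which these types agree. There are enough students to do so only if a given graph has a Hamiltonian path.

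## 5 Conclusion and discussion

With lists of length one and $n\ge6$, the model allows every strict ranking of disclosure policies. For match rates it also allows gaps of the largest possible order. Among quantile policies, the only comparison protected in every large market is between a policy and one that splits its last block. Any stronger recommendation about how many digits to disclose needs assumptions on preferences.

**Open problems.** Theorem 2 has no welfare counterpart here, and we do not know which patterns of large welfare gaps are possible. Under polynomially bounded valuation ratios, bound (2) makes the revealed lottery an $O(\log n)$-approximation for the match rate. We leave open whether a constant factor can be achieved efficiently in that case. We also do not know whether Theorem 3(a) extends to longer lists.

## References

[1] G. Artemov and S. Pan. Priority transparency, admission chances, and information acquisition in school choice. arXiv:2608.20698, 2026.

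[2] U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy. Hardness results for signaling in Bayesian zero-sum and network routing games. *EC*, 2016. arXiv:1512.03543.

[3] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[4] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. *STOC*, 1994.

[5] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1974.

[6] S. Dughmi. On the hardness of signaling. *FOCS*, 2014.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

[9] Huang and Zhang. Paper on revealing lotteries in school choice, 2025. Cited as reference 23 in [10].

[10] P. Naghizadeh and J. Wang. The double-edged sword of information: Revealed versus hidden lotteries in school choice. arXiv:2609.34074, 2026.

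[11] D. G. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 1989.

## Appendix A. Notation and preliminaries

Equation (1) implies

$$\max\{\beta_{k+1,j},\ \beta_{kj}/b_k\}\le\alpha_{kj}\le\beta_{kj},\qquad b_kq_{kj}\alpha_{kj}=\beta_{kj}-\beta_{k+1,j}. \tag{3}$$

In particular, $\mathrm{MN}=\sum_{k,j}b_kq_{kj}\alpha_{kj}$.

**Lemma 1** ([10], Lemma 1 and Step 1 of the proof of Theorem 1). *Every policy has an equilibrium. If $b_k\ge2$, the equilibrium flows in block $k$ are uniquely determined by $b_k$ and the vacancy probabilities $(\beta_{kj})_j$.*

In a singleton block, $\alpha_{kj}=\beta_{kj}$. So in every block the vacancy probabilities determine the equilibrium admission probabilities. By induction over blocks, **a strict equilibrium is the only equilibrium**.

**Lemma 2** (after [10], Lemma 4). *Fix equilibria of $\mathrm H$ and of any policy, with any number of schools. Let $q^{\mathrm H}_j$ and $\alpha^{\mathrm H}_j$ be the hidden flows and admission probabilities. Put $y_{kj}=\alpha_{kj}/\alpha_j^{\mathrm H}$ and $J_k(\theta)=\{j:y_{kj}\ge\theta\}$. Then for all $k$ and $\theta$,*

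$$\sum_{j\in J_k(\theta)}q_{kj}\ge\sum_{j\in J_k(\theta)}q_j^{\mathrm H}.$$

*Moreover, $\max_jy_{kj}\le n/b_k$.*

**Proof of Lemma 2.** Suppose type $t$ uses school $i$ under $\mathrm H$ and school $j$ in block $k$. Then $v_{tj}\alpha_{kj}\ge v_{ti}\alpha_{ki}$ and $0<v_{tj}\alpha^{\mathrm H}_j\le v_{ti}\alpha^{\mathrm H}_i$, so $y_{kj}\ge y_{ki}$. A type that uses $J_k(\theta)$ under $\mathrm H$ therefore uses only $J_k(\theta)$ in block $k$. Summing over types proves the first claim.

Taking $\theta=\max_jy_{kj}$ shows that some maximizer $j$ has $q_{kj}\ge q_j^{\mathrm H}$. For this school, $b_k\alpha_{kj}\le\sum_{i=0}^{b_k-1}(1-q^{\mathrm H}_j)^i\le n\alpha^{\mathrm H}_j$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Throughout, $n,f,g$ are fixed and $\epsilon\to0$. We regard a policy as its set of blocks.

Fix a transcendental $z\in(0,1)$ with $\zeta:=z^{n-1}>0.9$. For an interval $B\subseteq[n]$, put

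$$a(B)=\frac1{|B|}\sum_{r\in B}z^{r-1}.$$

Distinct intervals give distinct polynomials in $z$, and hence distinct values. List these values as $\zeta=a_0<a_1<\dots<a_N=1$, where $a_0=a(\{n\})$. We will use the following observation.

> $(*)$ If intervals $B$ partition $\{1,\dots,r\}$ and $\phi$ is affine, then $\sum_B|B|\,\phi(a(B))$ does not depend on the partition.

**Step 1: Schools and types.** There are four *clock* schools $(w,s)$, with $w\in\{1/5,1/4\}$ and $s\in\{-1,1\}$. There is also a *spare* school and a *sink*. The other $n-6$ schools will receive no applications. Let $\nu=1/5+1/4=9/20$. The types are as follows.

- The *resident* of clock $(w,s)$ has prior $1-z$. It values that clock at $w$ and each other school at $(1-w)/(n-1)\le0.16$.
- A *probe* $(w,s,\theta)$ has a threshold $\theta\in[0.8,1]$. It values clock $(w,s)$ at $\nu$, the spare at $\nu\theta$, and each other school at $(1-\nu-\nu\theta)/(n-2)<0.05$. The probes are chosen below and have total prior $O(\epsilon)$.
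- The *sink type* has the remaining prior. It values the sink more than $(1-z)^{-n}$ times as much as any other school.

Consider profiles in which the residents and the sink type apply to their own schools, and in each block each probe either *stays* at its clock or applies to the spare. In block $B$, the admission probability is $a(B)+O(\epsilon)$ at a clock, $1-O(\epsilon)$ at the spare, and at least $(1-z)^n$ at the sink.

Since $w\zeta>0.18$, the residents and the sink type are playing strict best responses. A probe's best response is its clock or the spare. It strictly prefers staying if $\alpha_{\rm clock}/\alpha_{\rm spare}>\theta$, and strictly prefers the spare if the inequality is reversed.

**Step 2: First-order effect of probes.** Suppose the student with number $r$ is a probe staying at a given clock with probability $e_r$. The clock is filled with probability $1-\prod_r(z-e_r)$, and it contributes welfare

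$$\sum_r\big((1-z)w+\nu e_r\big)\prod_{i<r}(z-e_i).$$

At $e=0$, the derivatives of these two quantities in $e_r$ are $\zeta$ and $\nu z^{r-1}-w(z^{r-1}-\zeta)$. At the spare, the corresponding derivatives are $1$ and $\nu\theta$. The sink's contribution does not depend on the policy. Writing $m$ for a probe's prior, we obtain

$$(\mathrm{MN}^P,\mathrm{SW}^P)=c+\sum_{B\in P}|B|\sum_{\text{probes staying in }B}m\,\Delta_{w,\theta}(a(B))+O(\epsilon^2), \tag{4}$$

where $c$ does not depend on $P$ and

$$\Delta_{w,\theta}(a)=\big(\zeta-1,\ \nu(a-\theta)-w(a-\zeta)\big).$$

For $a>\zeta$ and any $\theta$, the vectors $\Delta_{1/5,\theta}(a)$ and $\Delta_{1/4,\theta}(a)$ form a basis of $\mathbb R^2$.

**Step 3: Recording the policy.** Let $\theta_i=(a_{i-1}+a_i)/2$. For each clock $(w,s)$ and each $i\in[N]$, include a *recorder*, which is a probe $(w,s,\theta_i)$ with prior

$$\epsilon\,\big(a_i-a_{i-1}+s(\xi_i-\xi_{i-1})\big).$$

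Here $\xi_0=0$, and $\xi_1,\dots,\xi_N$ are linearly independent over $\mathbb Q$ and small enough to keep the priors positive. Write $\xi(B)=\xi_k$ when $a(B)=a_k$.

In a block with $a(B)=a_k$, exactly the recorders with $i\le k$ stay. The $\xi$ terms in (4) cancel when summed over $s$. Since $\sum_{i\le k}(a_i-a_{i-1})(a_k-\theta_i)=(a_k-\zeta)^2/2$, the recorders' inner sum in (4) is

$$2\epsilon\sum_w\Big((\zeta-1)(a_k-\zeta),\ \big(\tfrac\nu2-w\big)(a_k-\zeta)^2\Big)=\big(4\epsilon(\zeta-1)(a_k-\zeta),\ 0\big).$$

This is affine in $a_k$. By $(*)$, its total contribution does not depend on $P$.

In block $B$, the recorders send flow $\epsilon(a(B)-\zeta+s\xi(B))$ to clock $(w,s)$ and flow $4\epsilon(1-a(B))$ to the spare. For $B\in P$, define

$$X(P,B)=\sum_{B'\in P\text{ before }B}|B'|\,\xi(B').$$

None of these blocks $B'$ equals $\{n\}$. By linear independence, $X(P,B)$ determines all blocks before $B$.

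The remaining steps change the priors by $O(\epsilon^{3/2})$ in total. We have

$$\prod_{i<r}(z-e_i)=z^{r-1}-z^{r-2}\sum_{i<r}e_i+O(\epsilon^2),$$

and a similar expansion holds at the spare. Average over $r\in B$ and apply $(*)$ to the blocks before $B$. Whatever the additional probes do, this gives

$$\frac{\alpha_{\text{clock }(w,s)}}{\alpha_{\rm spare}}=a(B)-\epsilon\Big[\kappa_s(B)+\frac{a(B)}z\,sX(P,B)\Big]+O(\epsilon^{3/2}), \tag{5}$$

where $\kappa_s(B)$ depends only on $s$ and $B$.

**Step 4: Reading the record.** For each policy $Q$, let $B_Q$ be its block containing $n-1$. Put $a_Q=a(B_Q)\in(\zeta,1)$ and $X_Q=X(Q,B_Q)$. A policy $P$ equals $Q$ if and only if $B_Q\in P$ and $X(P,B_Q)=X_Q$.

Fix $\gamma>0$ smaller than every positive difference between values of $X$. By the basis property, there are reals $\sigma_{Q,w}$ with

$$\sum_w\sigma_{Q,w}\,|B_Q|\,\Delta_{w,a_Q}(a_Q)=(f(Q),g(Q)).$$

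For each nonzero $\sigma=\sigma_{Q,w}$, add two *readers*, one for each $s$. Each is a probe at clock $(w,s)$ with prior $\epsilon^{3/2}|\sigma|$ and threshold

$$a_Q-\epsilon\Big[\kappa_s(B_Q)+\frac{a_Q}z\big(sX_Q+\gamma\operatorname{sgn}\sigma\big)\Big].$$

In a block $B\ne B_Q$, both readers stay if $a(B)>a_Q$, and neither stays otherwise. In block $B_Q$ of a policy $P$, equation (5) shows that a reader stays exactly when

$$s\,(X(P,B_Q)-X_Q)<\gamma\operatorname{sgn}\sigma.$$

So one reader stays if $P\ne Q$, and $1+\operatorname{sgn}\sigma$ readers stay if $P=Q$. All these preferences hold with margin $\Omega(\epsilon)$.

Up to $O(\epsilon^{5/2})$, the pair therefore contributes to (4) the amount

$$\epsilon^{3/2}\Big[\mathbf 1\{P=Q\}\,\sigma|B_Q|\Delta_{w,a_Q}(a_Q)+\sum_{B\in P}|B|\,\psi_{Q,w}(a(B))\Big],$$

where $\psi_{Q,w}(a)=|\sigma|\big(2\cdot\mathbf 1\{a>a_Q\}+\mathbf 1\{a=a_Q\}\big)\Delta_{w,a_Q}(a)$. Summed over all pairs, the first terms give $\epsilon^{3/2}(f(P),g(P))$.

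**Step 5: Cancelling the remainder.** Let $\psi=\sum_{Q,w}\psi_{Q,w}$, and note that $\psi(a_0)=0$. Using the basis property for $k=1,\dots,N$ in turn, choose reals $\tau_{w,k}$ such that

$$\sum_{i\le k}\sum_w\tau_{w,i}\,\Delta_{w,\theta_i}(a_k)=-\psi(a_k).$$

Add $\epsilon^{3/2}\tau_{w,i}$ to the prior of recorder $(w,1,\theta_i)$, which remains positive for small $\epsilon$. This cancels the $\psi$ terms in (4) and gives the claimed expansion.

There are finitely many policies, blocks and types. For small $\epsilon$, the profile described is therefore a strict equilibrium under every policy, and hence the only one. ∎

### B.2 Proof of Theorem 2

After a small perturbation, we may assume that every $x_h>1$. There is then $\mu(h)\in(0,1)$ with

$$x_h=1+(n-1)\Big[1-\Big(1-\frac{\mu(h)}{n-1}\Big)^{n-|h|}\Big]. \tag{6}$$

**Step 1: Assigning levels to histories.** Call a history *terminal* if it lies in $\mathcal A$ or is a policy with no prefix in $\mathcal A$. Put $\mu(h)=0$ in the latter case. Every policy has exactly one terminal prefix. Call the proper prefixes of terminal histories *inner*. Appending a block to an inner history gives an inner or terminal history.

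List the inner histories as $h_0=\emptyset,h_1,\dots,h_I$, with each before its extensions. Continue with the terminal histories $h_{I+1},\dots,h_J$ in nondecreasing order of $\mu_i:=\mu(h_i)$, and set $\mu_I=0$. Give $h_i$ the level

$$\ell_i=1-(n+1)^{-i}.$$

For $i\le I$ and $1\le b\le n-|h_i|$, let $h_{i'}$ be $h_i$ followed by $b$, and put $c_{ib}=(\ell_{i'}-\ell_i)/b$. Since $i'>i$ and $b\le n$,

$$\frac{(n+1)^{-i}}{b+1}\le c_{ib}<\frac{(n+1)^{-i}}b.$$

Hence $c_{ib}$ is positive and strictly decreasing in the lexicographic order of $(i,b)$.

**Step 2: The economy.** Let $\eta\to0$ with everything else fixed. A *group* with threshold $\theta$ consists of $n-1$ equally likely types, one for each school $j\ge2$. That type values school 1 at $1$, its *own* school $j$ at $\theta$, and the other schools at $\eta^3$. We use three kinds of groups.

- For each pair $(i,b)$ above, a group of *scouts* has threshold $\eta^{\ell_i}/(b-\frac12)$ and total prior $\eta^{c_{ib}}$.
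- For each $i>I$, a group of *followers* has threshold $\eta^{(\ell_{i-1}+\ell_i)/2}$. It has a fraction $\mu_i-\mu_{i-1}$ of the prior left by the scouts, and is omitted if this fraction is zero.
- One last group has threshold $\eta^2$ and the remaining fraction $1-\mu_J$.

A group *leaves* if its types apply to their own schools. Otherwise it applies to school 1. Consider the following profile.

- In a block of size $b$ that directly follows an inner history $h_i$, exactly the scouts with index lexicographically at most $(i,b)$ leave.
- In all blocks after a terminal history $h_i$, exactly the scouts and the followers with index at most $i$ leave.

**Step 3: Verifying the equilibrium.** We claim that school 1 is vacant after $h_i$ with probability $(1+o(1))\eta^{\ell_i}$. This holds for $h_0$. Suppose it holds for an inner history $h_i$, and let the next block have size $b$. By the monotonicity in Step 1, the total prior that leaves in this block is $(1+o(1))\eta^{c_{ib}}$. The vacancy probability becomes $(1+o(1))\eta^{\ell_i+bc_{ib}}=(1+o(1))\eta^{\ell_{i'}}$, which proves the claim.

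In that block, the admission probability is $(1+o(1))\eta^{\ell_i}/b$ at school 1 and $1-o(1)$ elsewhere. Comparing with the thresholds shows that exactly the prescribed scouts prefer to leave, and that all preferences are strict.

After $h_i\in\mathcal A$, the flow to school 1 tends to $1-\mu_i<1$, and the flow to each other school tends to $\mu_i/(n-1)<1$. In every remaining block, the admission probability is therefore $\Theta(\eta^{\ell_i})$ at school 1 and $\Theta(1)$ elsewhere. Again exactly the prescribed groups prefer to leave. A school valued at $\eta^3$ is always worse than the type's own school.

For small $\eta$, the profile is thus a strict equilibrium under every policy. School 1 is filled with probability tending to 1. Before a terminal history is completed, the flows to the other schools tend to 0. Hence $\mathrm{MN}^P$ tends to (6) if $P$ begins with $h\in\mathcal A$, and to 1 otherwise. This proves (a) and (b).

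**Step 4: Homogeneous rankings.** Delete the scouts $(0,1)$, so that all thresholds are below 1. Replace each group by a single type that values school 1 at $1$ and every other school at $\theta$. When this type leaves, let it choose uniformly among schools $2,\dots,n$.

Under a policy without singleton blocks, the deleted scouts were never the leading term of the prior that leaves. The estimates of Step 3 therefore still hold, and the profile is an equilibrium. By Lemma 1, all equilibria of such a policy have the same flows. ∎

**Proof of bound (2).** Let $F=\mathrm{MN}^{\mathrm R}$. Let $C$ be the set of schools whose final vacancy probability is below $1/2$, so that $|C|\le2F$. If $C$ contains every school, then $F\ge n/2$.

Otherwise, students apply only to schools whose vacancy probability is at least $1/(2V)$. Since $1-q\le e^{-q}$, each school receives total flow at most $\ln(2V)+1$. The schools outside $C$ together receive flow at most $2F$, by (3). Hence $n\le2F(\ln(2V)+1)+2F$. ∎

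### B.3 Proof of Theorem 3

We use the following lemma, which is proved at the end of this section.

**Lemma 3.** *Consider $n$ students and any number of schools, with positive valuations. Let $M$ be an equilibrium match number under $\mathrm H$, and let $F$ be one under any policy. Then $M^2\le600\,nF$.*

**Proof of part (a).** Let $\beta_j$ be the vacancy probabilities after the common blocks. Fewer than $n$ students have applied, so some $\beta_j$ is positive. In later blocks, too, some school has positive admission probability, so nobody applies to a school with $\beta_j=0$.

The remaining blocks thus form equilibria of a market with $n'\le n$ students, the schools with $\beta_j>0$, and valuations $v_{tj}\beta_j$. In this market, $P$ induces the hidden lottery. Let $M'$ and $F'$ be the match numbers induced there by $P$ and $Q$, and let $F=\mathrm{MN}^Q$.

A school that receives an application ends up filled, so $F'\le F$. The common blocks yield at most $F$ matches in expectation, so $\mathrm{MN}^P\le F+M'$. Lemma 3 and $F\le n$ give

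$$\mathrm{MN}^P\le F+\sqrt{600nF}\le26\sqrt{nF}.$$

Since $26^2<700$, part (a) follows.

**Proof of part (b).** A *selective* type has prior $1-m/n$ and valuations $(4n^2,2n,1,\dots,1)$. A *flexible* type has prior $m/n$ and valuations $(n-2m+1,1,\dots,1)$.

Under $\mathrm H$, let selective students apply to school 1, and let flexible students choose uniformly among the other schools. Then $1/n\le\alpha_1\le1/(n-m)$. Bernoulli's inequality in (1) gives $\alpha_j\ge1-m/(2n)$ for $j\ge2$.

Selective students obtain at least $4n$ at school 1, so they are best responding. A flexible student would obtain at most $1-\frac{m-1}{n-m}<1-\frac m{2n}$ there. The profile is therefore an equilibrium, and its flows are unique by Lemma 1. The flexible students alone account for at least $m(1-\frac m{2n})\ge3m/4$ matches.

Under $Q$, the admission probability at school 1 in the first block is at least $1/(n-2m)$. Both types strictly prefer school 1, so it is filled with certainty. In the second block, selective students obtain at least $2n/(2m)>1$ at school 2, so they all apply there. Only flexible students in the second block can fill further schools, and their expected number is $2m^2/n$.

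**The worst-case ratio.** Taking $m=\lceil\sqrt n\rceil$ in (b) gives a ratio $\Omega(\sqrt n)$. Conversely, Lemma 3 and $F\ge1$ give $M/F\le\sqrt{600n/F}\le25\sqrt n$. ∎

**Proof of Lemma 3.** We use the notation of Lemma 2. Put $\lambda_j=nq^{\mathrm H}_j$, and write $\lambda(J)=\sum_{j\in J}\lambda_j$. Since $M\le\sum_j\min\{1,\lambda_j\}$, every set $C$ of schools satisfies

$$\lambda(C^c)\ge M-|C|. \tag{7}$$

By Jensen's inequality, $\alpha_j^{\mathrm H}=\mathbb E\big[1/(1+\mathrm{Binom}(n-1,q_j^{\mathrm H}))\big]\ge1/(1+\lambda_j)$. With $u_{kj}=\beta_{kj}/\alpha_j^{\mathrm H}$, equation (3) gives

$$u_{k+1,j}\le y_{kj}\le u_{kj}\le1+\lambda_j,\qquad b_kq_{kj}y_{kj}=u_{kj}-u_{k+1,j}. \tag{8}$$

Let $\delta=M/(6n)\le1/6$.

**Case 1: Some cutoff $r=b_1+\dots+b_s$ lies in $[\delta n,(1-\delta)n]$.** Define

$$C=\{j:\beta_{K+1,j}<\tfrac12\},\qquad U_k=\sum_{j\in C}u_{kj},\qquad e_k=b_k\sum_{j\notin C}q_{kj}.$$

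Then $|C|\le2F$, and $U_k$ is nonincreasing. Applications outside $C$ succeed with probability at least $1/2$, so $\sum_ke_k\le2F$. For every $\theta>0$, Lemma 2 and (8) give

$$\frac{b_k}n\,\lambda(J_k(\theta))\le\frac{U_k-U_{k+1}}\theta+e_k. \tag{9}$$

We first show that $U:=U_{s+1}\le40Fn/r$. We may assume $U\ge8F$. For $k\le s$, take $\theta=U_{k+1}/(4F)\ge2$ and $J=J_k(\theta)$. The schools in $C\setminus J$ contribute at most $2F\theta=U_{k+1}/2$ to $U_{k+1}$. Hence $\sum_{j\in J}y_{kj}\ge U_{k+1}/2$. On $J$ we have $\lambda_j\ge y_{kj}-1\ge y_{kj}/2$, so $\lambda(J)\ge U_{k+1}/4$.

If $U_k\le2U_{k+1}$, then (9) yields

$$\frac{b_k}n\le\frac{16F(U_k-U_{k+1})}{U_{k+1}^2}+\frac{4e_k}{U_{k+1}}\le32F\Big(\frac1{U_{k+1}}-\frac1{U_k}\Big)+\frac{4e_k}U.$$

If $U_k>2U_{k+1}$, we use that $J$ is nonempty, so that $\theta\le n/b_k$ by Lemma 2. Then

$$\frac{b_k}n\le\frac{4F}{U_{k+1}}\le8F\Big(\frac1{U_{k+1}}-\frac1{U_k}\Big).$$

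Summing over $k\le s$ gives $r/n\le32F/U+8F/U$, as claimed.

Now apply (9) with $\theta=1/2$ to the blocks $k>s$. Each $J_k(1/2)$ contains $C^c$. Summing over these blocks and using (7),

$$\frac{n-r}n(M-2F)\le2U+2F\le\frac{82Fn}r.$$

Since $n^2/(r(n-r))\ge4$, it follows that $M\le83Fn^2/(r(n-r))$. Finally, $r(n-r)/n^2\ge\delta(1-\delta)\ge5M/(36n)$. Therefore $M^2\le600\,nF$.

**Case 2: No cutoff lies in $[\delta n,(1-\delta)n]$.** Then some block has $b_k\ge(1-2\delta)n$. Let $C=\{j:\beta_{K+1,j}<1-\delta\}$, so that $|C|\le F/\delta$. Let $J=J_k(1-\delta)$, which contains $C^c$.

For $j\in J$, equation (8) gives $(1-\delta)b_kq_{kj}\le1+\lambda_j$. By (3), $(1-\delta)b_k\sum_{j\notin C}q_{kj}\le F$. Together with Lemma 2, these bounds give

$$(1-3\delta)\lambda(J)\le(1-\delta)b_k\sum_{j\in J}q_{kj}\le\lambda(J\cap C)+|C|+F.$$

Since $\lambda(J)\le n$, we get $\lambda(C^c)\le3\delta n+|C|+F$. By (7),

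$$M\le3\delta n+\frac{3F}\delta=\frac M2+\frac{18nF}M.$$

Hence $M^2\le36\,nF$. ∎

### B.4 Proof of Corollary 2

For large $n$, no policy in $\mathcal F$ has a singleton block, and distinct quantiles give distinct cutoffs. If $S\preceq S'$, then $S'$ splits the last block of $S$. Lemma 1 and Theorem 3(a) show that (i) implies (ii).

Now assume (ii). If $\emptyset\in\mathcal G$, then $\mathcal G=\mathcal F$. In this case let all valuations be equal. Then $\mathrm{MR}^{\mathrm H}\ge1-1/e$, and Theorem 3(a) gives (i).

Otherwise, let $h_S$ be the history obtained by deleting the last block of $S\in\mathcal G$. The policy $S'$ begins with $h_S$ exactly when $S\preceq S'$. Apply Theorem 2 to the histories of the $\preceq$-minimal members of $\mathcal G$, with the largest allowed targets and $\epsilon=1$. Policies in $\mathcal G$ then have $\Omega(n)$ matches, and the others have fewer than 2. ∎

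### B.5 Proof of Theorem 4

We reduce from Hamiltonian path [7]. Let the graph have vertex set $[N]$ with $N\ge4$. Put $d_{ii}=0$, put $d_{ij}=1$ for edges, and put $d_{ij}=2$ otherwise. This is a metric. Define

$$W=16N^{\lceil4/\epsilon\rceil},\qquad n=3W\binom{N+1}2+W\binom N2+\frac W2,\qquad \eta=2^{-n^3},\qquad\delta=\frac1n.$$

Then $2WN^2\le n\le3WN^2$ and $n^\epsilon\ge N^4\ge12N^2$. Hence $N+1\le n^\epsilon$ and $W/4\ge n^{1-\epsilon}$.

**The economy.** The schools are a *gate* $0$, *vertex schools* $1,\dots,N$, and *ordinary schools* $N+1,\dots,n-1$. Each type assigns an integer *cost* to each school, and its valuations are proportional to $\eta^{\text{cost}}$.

- For $t\in[N]$, *vertex type* $t$ has prior $(1-\eta)/N$. Its cost is $0$ for the gate, $Wd_{ti}-3Wi$ for vertex school $i$, and $3n+j$ for ordinary school $j$.
- The *keeper* has prior $\eta$. Its costs are those of vertex type 1, except that the gate costs $-n$.

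The normalized economy can be written down in time polynomial in $N$.

At the start of block $k$, call $\rho_j=\log_\eta\beta_{kj}\in[0,\infty]$ the *price* of school $j$. Prices never decrease. The *total cost* of a school is its cost plus its price. By (3), $\beta_{kj}/n\le\alpha_{kj}\le\beta_{kj}$, and $\log_{1/\eta}n\le\delta$. So a type applies only to schools whose total cost is within $\delta$ of its minimum.

Write $x_i=\rho_i-3Wi$. The total cost of vertex school $i$ to vertex type $t$ is then $x_i+Wd_{ti}$.

**A Hamiltonian path gives at least $W/4$ matches.** Let $i_1,\dots,i_N$ be the path, and set $x^*_{i_l}=(W+1)(l-1)+1$. Use blocks of size $3Wi+x_i^*$ for $i=N,N-1,\dots,1$, followed by singletons.

We claim that in the block for $i$, the keeper applies to the gate and all vertex types apply to school $i$. Assume this for the earlier blocks. Then the gate's price is at most $\delta$, so the keeper applies there. For a vertex type, school $i$ has total cost at most $2W-3Wi$. Vertex schools of smaller index have total cost at least $3W-3Wi$. Those of larger index have $x_{i'}=x^*_{i'}\ge1$, and the gate and the ordinary schools also have nonnegative total cost. The flow to $i$ is therefore $1-\eta$. Its price rises by exactly the block size, which gives $x_i=x^*_i$ and completes the induction.

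After these blocks, every $x_i\ge1$. The next student applies to the gate regardless of type and fills it with certainty. For $l<l'$ and every $t$, the triangle inequality gives

$$(x^*_{i_{l'}}+Wd_{ti_{l'}})-(x^*_{i_l}+Wd_{ti_l})\ge(W+1)(l'-l)-Wd_{i_li_{l'}}\ge1.$$

All these total costs are below $3n$. So the next $N$ students fill $i_1,\dots,i_N$ in order, again with certainty.

There remain $W/2-\binom N2-2N-1\ge W/4$ students, and each takes the cheapest vacant ordinary school. Every choice above is forced, so the equilibrium is unique.

**Without a Hamiltonian path there are at most $N+1$ matches.** Fix any policy and equilibrium. Suppose, for a contradiction, that an ordinary school receives positive flow in some block.

Call a block *heavy for $j$* if every vertex type applies to $j$ with probability above $1/2$ in that block. A block is heavy for at most one school. If block $k$ is not heavy for $j$, then $1-q_{kj}\ge1/(4N)$. All such blocks together raise $\rho_j$ by at most $n\log_{1/\eta}(4N)\le\delta$.

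The gate and the vertex schools have nonpositive costs for every type. When an ordinary school receives an application, their prices must therefore all be at least $3n$. In particular, there is a first block $k_0$ that is heavy for the gate.

Before $k_0$, the gate's price is at most $\delta$, so the keeper applies to the gate. Each vertex school then has $1-q_{ki}\ge\eta$, and a heavy block raises its price by at most the block size. At the start of $k_0$, it follows that $\sum_{i=1}^N\rho_i\le n+N\delta\le n+1$. From now on, $x_i$ denotes its value at this moment. Then

$$\sum_{i=1}^Nx_i\le W\binom N2+\frac W2+1. \tag{10}$$

Vertex type $i$ applies to the gate with positive probability in block $k_0$, so $x_i\ge-\delta$.

Each vertex school has price at most $n+1$ at the start of $k_0$ and later reaches price $3n$. It therefore has a heavy block after $k_0$. Order the vertices as $i_1,\dots,i_N$ by their first such block.

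In that block for $i_l$, vertex type $i_{l+1}$ applies with positive probability to school $i_l$, whose total cost to it is at least $x_{i_l}+Wd_{i_li_{l+1}}$. School $i_{l+1}$ still has total cost at most $x_{i_{l+1}}+\delta$ to this type. Hence

$$x_{i_{l+1}}\ge x_{i_l}+Wd_{i_li_{l+1}}-2\delta .$$

The graph has no Hamiltonian path, so some $d_{i_li_{l+1}}$ equals 2. Consequently,

$$\sum_{i=1}^Nx_i\ge W\sum_{l=1}^{N-1}(N-l)\,d_{i_li_{l+1}}-2N^2\delta\ge W\binom N2+W-1.$$

This contradicts (10), since $W>4$. So only the gate and the $N$ vertex schools can be filled. ∎
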